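# The Capacitated Orienteering Problem with Signed Demands

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Capacitated Orienteering Problem asks for a most profitable $s$–$t$ path of length at most $D$ in an undirected metric, such that the visited nodes have total demand at most $C$. We study what happens when demands may be negative. A node of negative demand is a supplier with a limited stock. The vehicle starts full, serves every visited customer completely, and takes from every visited supplier as much as fits. Equivalently, every subpath must have total demand at most $C$.

We give a $(394+\varepsilon)$-approximation algorithm for this problem. It violates neither bound and allows arbitrary profits, demands and stocks. We also give a $(2625+\varepsilon)$-approximation algorithm for any number of vehicles of equal capacity that compete for the same customers and suppliers. To our knowledge, these are the first constant factors for orienteering with reloading from limited stocks.

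The loading rule matters. Unless P = NP, there is no approximation algorithm at all if the vehicle starts empty, and no $n^{1-\varepsilon}$-approximation algorithm on $n$ nodes if it must empty every supplier it visits. In the latter model we obtain a constant factor for unit demands.

*Keywords:* Orienteering, Pickup and delivery, Approximation algorithms

## 1. Introduction

An instance of the Capacitated Orienteering Problem (COP) consists of a complete undirected graph $G=(V,E)$ with a metric $d:E\to\mathbb N$, depots $s,t$, profits $\pi:V\to\mathbb N$, demands $r:V\to\mathbb N$, a length bound $D$ and a capacity $C$. One looks for a most profitable $s$–$t$ path of length at most $D$ and total demand at most $C$. Dropping the capacity gives the Orienteering Problem (OP). Bock and Sanità [4] turned any $\alpha$-approximation algorithm for OP into a $(1+\alpha+\varepsilon)$-approximation algorithm for COP.

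In COP the vehicle can only get emptier. A truck that moves rental bikes, empty containers or spare parts between stations also loads along the way. We therefore ask whether COP keeps a constant approximation factor for demands $r:V\to\mathbb Z$.

Depots have zero demand and profit. Any other node is a *customer* if $r(v)\ge0$, and a *supplier* with *stock* $q(v)=-r(v)$ if $r(v)<0$. Each node is visited at most once. The vehicle leaves $s$ with load $C$. A visit to $v$ changes the load from $L$ to $\min\{C,L-r(v)\}$, and the load must never be negative. The load after $v$ equals $C$ minus the largest demand of a (possibly empty) subpath ending at $v$. So we call an $s$–$t$ path $P$ *feasible* if it has length at most $D$ and

$$\sum_{v\in Q} r(v)\le C\qquad\text{for every subpath $Q$ of $P$.}\tag{1}$$

The *Signed COP* asks for a feasible path of maximum profit. For nonnegative demands this is exactly COP.

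Constraint (1) is no longer a knapsack constraint, since it depends on the order of the visits. An optimal path may carry many full loads. It may use suppliers that have no profit of their own, and each of them can be used only once. Moreover, the length bound may leave no room for a detour to refill.

We show that an $\alpha$-approximation algorithm for OP yields an $O(\alpha^2)$-approximation algorithm for Signed COP (Section 2). With the algorithm of Chekuri et al. [7], the factor is $394+\varepsilon$. For nonnegative demands the bound of [4] is of course much better.

The idea is to cut an optimal path into pieces that contain a few loads of stock each. Pieces that make lasting progress away from a fixed node occupy separate distance ranges. A dynamic program can imitate them without using a node twice. The remaining pieces may compete for the same nodes, but their total length is comparable to the slack gained by shortcutting half of the path. For these we greedily pack closed tours that deliver a load and refill, and then let one OP computation choose among the tours.

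Our algorithm can also respect prices on the suppliers. We use this in Section 3 to handle a fleet of vehicles of equal capacity, each with its own depots and length bound. In Section 4 we show that starting empty, or having to empty every visited supplier, rules out a constant factor unless P = NP. For unit demands, which model the repositioning of bikes, the second rule still admits a constant factor.

### 1.1. Related work

Blum et al. [3] gave the first constant factor for OP with a fixed start. For two fixed ends, Bansal et al. [2] obtained the factor 3, and Chekuri et al. [7] the factor $2+\varepsilon$; general profits are handled by scaling. Gupta et al. [11] gave the first constant factor for COP. Bock and Sanità [4] improved it and also treated fleets. Alemán Espinosa and Swamy [1] add one knapsack constraint to a large class of routing problems. All these capacity constraints have nonnegative demands.

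With unit supplies and demands and the obligation to visit every node, one obtains the $k$-delivery TSP. Constant factors for it are due to Chalasani and Motwani [5] and Charikar et al. [6], and He and Zhang [12] recently reached 3.25. The version with general demands was studied by Hernández-Pérez and Salazar-González [13]. Selecting stations under a time limit is central to bike repositioning, where integer programming is used [15]. We know of no earlier approximation guarantee for orienteering under (1).

We borrow several tools. Lemma 2(a) is a Lagrangian argument in the style of [1,4,11]. Shortcutting part of a path to gain slack comes from [2,3]. Lemma 4 is a form of a bound in [3,9]. Packing greedily first and connecting afterwards was used by Khuller et al. [14] for connected dominating sets. The eviction rule in Section 3 resembles the streaming matching algorithm of Feigenbaum et al. [8].

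## 2. Constant approximation algorithm for one vehicle

Throughout, $\alpha\ge1$ is a rational constant for which OP has an $\alpha$-approximation algorithm on general undirected metrics, called the *oracle*. We put $b:=3\alpha+4$ and fix a small rational $\varepsilon>0$.

**Theorem 1.** *Signed COP has a $\big(2\alpha+13(\alpha+1)b+\varepsilon\big)$-approximation algorithm. In particular, it has a $(394+\varepsilon)$-approximation algorithm.*

We write $\pi(W)$ and $r(W)$ for sums over a node set or path $W$, and $q(W)$ for the total stock of its suppliers. Distances may be zero. We assume $C\ge1$ and $D\ge d(s,t)$, and we normalize the instance in three ways.

* *We have $|r(v)|\le C$.* Larger customers cannot be served, and stock beyond $C$ cannot be loaded.
* *Suppliers have zero profit.* Move the profit of a supplier $v$ to a new customer $v'$ of demand zero at the same location. To convert a solution back, delete $v'$ if $v$ is visited, and otherwise replace $v'$ by $v$. Visiting an additional supplier never violates (1).
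* *Profits are polynomially bounded integers.* Delete the customers that cannot be reached within the length bound. Then the largest profit $\pi_{\max}$ is at most the optimum. Replacing $\pi(v)$ by $\lfloor n\pi(v)/(\varepsilon\pi_{\max})\rfloor$, where $n=|V|$, loses a factor of at most $1/(1-\varepsilon)$.

The set $\Gamma:=\{1/b,2/b,\dots,\pi(V)/b\}$ thus has polynomial size.

### 2.1. Batches and plans

A *$u$–$v$ walk through $W$* starts at $u$, visits the nodes of $W$ in some order, and ends at $v$. Its ends only mark positions, and are served only if they belong to $W$. We find such walks by running the oracle between zero-profit copies of $u$ and $v$.

**Lemma 2.** *There are two polynomial time procedures that take nodes $u,v$ and a bound $\ell\ge d(u,v)$, and either fail or return a $u$–$v$ walk of length at most $\ell$.*

*(a) For a set $X$ of customers and $p>0$, the walk of* Deliver$(X,u,v,p,\ell)$ *goes through a set $B\subseteq X$ of customers of positive profit with $r(B)\le C$ and $\pi(B)\ge p$. The call succeeds if some $u$–$v$ walk of length at most $\ell$ goes through a set $Z\subseteq X$ with $r(Z)\le(\alpha+2)C$ and $\pi(Z)\ge bp$.*

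*(b) For a set $X$ of suppliers, the walk of* Fill$(X,u,v,\ell)$ *goes through a set $S\subseteq X$ with $C\le q(S)<2C$. The call succeeds if some $u$–$v$ walk of length at most $\ell$ goes through a subset of $X$ of stock at least $\alpha C$.*

**Proof.** (a) Run the oracle with weights $\max\{0,\pi(w)-2p\,r(w)/C\}$ on $X$. Let $Y$ be the set of visited nodes of positive weight, and fail if its weight is below $p$. This does not happen if $Z$ exists, because $Z$ has weight at least $bp-2(\alpha+2)p=\alpha p$.

If $r(Y)\le C$, take $B=Y$. Otherwise $Y$ has a subset $B$ with $C/2\le r(B)\le C$: take a node of demand at least $C/2$ if there is one, and otherwise add nodes until the demand reaches $C/2$. All weights in $B$ are positive, so $\pi(B)\ge 2p\,r(B)/C\ge p$. Shortcut the walk to $B$.

(b) Run the oracle with weights $q$ on $X$, and fail if it collects less than $C$. Otherwise keep a minimal subset of stock at least $C$. Its stock is below $2C$, since no single stock exceeds $C$. □

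A *batch* is a pair $(B,S)$. Here $B$ is a set of customers of positive profit with $r(B)\le C$, and $S$ is either empty or a set of suppliers with $C\le q(S)<2C$. A *plan* is an $s$–$t$ path of length at most $D$ whose inner nodes are, in order, the pairwise disjoint sets $B_1,S_1,\dots,B_h,S_h$ of some batches, with $S_i\neq\emptyset$ for $i<h$. Every plan is feasible, because the vehicle is full before each $B_i$.

For use in Section 3, each supplier $v$ also carries a *price* $\theta(v)\ge0$. A plan is *admissible* if each of its batches $(B,S)$ satisfies $\theta(v)\le\pi(B)$ for all $v\in S$. For a node set or path $W$, let

$$\Theta(W):=\frac1C\sum_{\text{suppliers }v\in W}q(v)\,\theta(v).$$

**Proposition 3.** *Let $\rho:=2\alpha+(13+9\varepsilon)(\alpha+1)b$. One can compute in polynomial time an admissible plan whose profit $A$ satisfies*

$$\pi(P)\le\rho A+2b\,\Theta(P)\qquad\text{for every feasible path $P$.}$$

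Theorem 1 follows by taking $\theta=0$ and rescaling $\varepsilon$. The rest of this section proves the proposition.

### 2.2. The structure of a feasible path

Fix a feasible path $P$ with $\pi(P)>0$. The *excess* of a path is its length minus the distance between its ends.

Choose a node $c$ of $P$ such that the $s$–$c$ subpath and the $c$–$t$ subpath, both including $c$, each have profit at least $\pi(P)/2$. Let $R$ be the one of smaller excess, and let $\Delta$ be that excess. Replacing the other subpath by a single edge gives an $s$–$t$ path $P'$ that contains $R$. We have

$$\pi(R)\ge\pi(P)/2,\qquad d(P')\le D-\Delta.\tag{2}$$

Write $R=(v_0,\dots,v_N)$ and $\varphi(v):=d(v_0,v)$. An edge $v_iv_{i+1}$ is *forward* if $\varphi(v_h)<\varphi(v_{h'})$ whenever $h\le i<h'$.

**Lemma 4.** *The edges of $R$ that are not forward have total length at most $3\Delta/2$.*

**Proof.** Let $F$ be the set of these edges. For $e=v_iv_{i+1}$ put $\delta(e):=\varphi(v_{i+1})-\varphi(v_i)$. Then $|\delta(e)|\le d(e)$, so

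$$\Delta=\sum_{e\in R}\big(d(e)-\delta(e)\big)\ge d(F)-\delta(F).$$

Consider a level $z>0$ that is not a value of $\varphi$. Suppose that $n^+$ edges of $F$ cross it upwards and $n^-$ cross it downwards. The crossings of $R$ alternate, starting upwards, and forward edges cross only upwards. Hence $n^+-n^-\le1$. Equality requires that the number of crossings of $R$ is odd and that none of them is by a forward edge. A unique crossing would be by a forward edge, so equality implies $n^++n^-\ge3$.

In all cases, $n^+-n^-\le(n^++n^-)/3$. Integrating over $z$ gives $\delta(F)\le\frac13\sum_{e\in F}|\delta(e)|\le d(F)/3$. Thus $\Delta\ge\frac23d(F)$. □

We now cut $R$ into node-disjoint subpaths $Q_1,\dots,Q_m$, called *pieces*. Scan $R$ and close the current piece as soon as its stock reaches $(\alpha+1)C$. Only $Q_m$ can have less stock than this.

Let $Z_j$ be the set of customers in $Q_j$, and put $p_j:=\pi(Z_j)/b\in\Gamma\cup\{0\}$. If we remove from $Q_j$ the supplier that closed it, if any, we get a subpath of stock below $(\alpha+1)C$. By (1),

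$$r(Z_j)\le(\alpha+2)C.\tag{3}$$

A piece is *advancing* if it contains a forward edge or is the last piece, and *local* otherwise. By Lemma 4,

$$\sum_{j\text{ local}}d(Q_j)\le3\Delta/2.\tag{4}$$

Each piece $Q_j$ is assigned a set $T_j$ of suppliers. A local piece gets its own suppliers. Let $j_1<\dots<j_k=m$ be the indices of the advancing pieces. For $i\le k-2$, the set $T_{j_i}$ consists of the suppliers of $Q_{j_{i+1}}$. For $i\ge k-1$, it is empty. The sets $T_j$ are pairwise disjoint, and each nonempty one has stock at least $(\alpha+1)C$.

We will use the following form of Markov's inequality. For nonempty $T_j$ and any $f:T_j\to\mathbb R_{\ge0}$,

$$p>\frac1C\sum_{v\in T_j}q(v)f(v)\quad\Longrightarrow\quad q\big(\{v\in T_j:f(v)<p\}\big)\ge\alpha C.\tag{5}$$

Indeed, the suppliers with $f(v)\ge p$ have total stock below $C$.

The next two algorithms do not depend on $P$, which appears only in their analysis.

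### 2.3. Advancing pieces

**Lemma 5.** *One can compute in polynomial time an admissible plan whose profit $A_1$ satisfies $p_j\le A_1$ for all $j$, and*

$$\sum_{j\text{ advancing}}p_j\le2A_1+\sum_{j\text{ advancing}}\Theta(T_j).$$

**Proof.** We try every node as $v_0$ and keep the best result, so we may assume that $\varphi$ is known. For all nodes $x,y,x'$, all $p\in\Gamma$, and all closed intervals $I,I'$ with endpoints in $\varphi(V)$, consider the calls

* Deliver$(\{\text{customers }w:\varphi(w)\in I\},x,y,p,\ell)$,
* Fill$(\{\text{suppliers }w:\varphi(w)\in I',\ \theta(w)\le p\},y,x',\ell)$.

For each of them, find an integer $\ell\le D$ by binary search such that the call succeeds for $\ell$ and either fails or is undefined for $\ell-1$. Discard the call if it fails for $\ell=D$. If a call succeeds for all $\ell\ge\ell^*$, where $\ell^*\le D$ is an integer, this gives a walk of length at most $\ell^*$.

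The delivery walk followed by the fill walk is a *leg* from $x$ to $x'$. The delivery walk alone is a *final leg* from $x$ to $y$. A *chain* is a sequence of legs with the following properties:

* only the last leg may be final;
* the interval $I$ of each leg lies strictly to the right of the interval $I$ of the previous leg;
* the same holds for the intervals $I'$.

We join $s$, the legs and $t$ by direct edges, and count these edges in the length of the chain. The intervals make the batches of a chain disjoint. So a chain of length at most $D$ can be shortcut to an admissible plan.

There are polynomially many legs and profit values, and the relation "may follow" on legs is acyclic. A dynamic program can therefore store, for each leg and profit value, the shortest partial chain that ends with this leg and has this profit. This gives a most profitable chain of length at most $D$. Let $A_1$ be its profit, or $0$ if there is none.

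By (3) and Lemma 2(a), each piece with $p_j>0$ yields a final leg between its ends, of length at most $d(Q_j)$ and profit at least $p_j$. By the triangle inequality, this leg alone is a chain of length at most $d(P')\le D$. Hence $p_j\le A_1$.

Call $i\in\{1,\dots,k\}$ *good* if $p_{j_i}>\Theta(T_{j_i})$. For good $i$, take $p=p_{j_i}$, let $x,y$ be the ends of $Q_{j_i}$, and let $I$ be the smallest interval containing $\varphi(Q_{j_i})$. If $i\ge k-1$, we use the final leg with these parameters. If $i\le k-2$, let $x'$ be the last node of $Q_{j_{i+1}}$, and let $I'$ be the smallest interval containing $\varphi(Q_{j_{i+1}})$. By (5) with $f=\theta$, the $y$–$x'$ subpath of $R$ satisfies the hypothesis of Lemma 2(b). In both cases we get a leg of profit at least $p_{j_i}$ that is no longer than the subpath of $R$ between its ends.

Now take all good $i$ of one parity. The corresponding subpaths of $R$ are disjoint, and only the last leg can be final. Two advancing pieces whose positions among $j_1,\dots,j_k$ differ by at least two have a forward edge between them. Hence the intervals $I$ move strictly to the right, and so do the intervals $I'$. These legs form a chain of length at most $d(P')\le D$.

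Adding the two parities gives $\sum_{i\text{ good}}p_{j_i}\le2A_1$. Every other $i$ has $p_{j_i}\le\Theta(T_{j_i})$. □

### 2.4. Local pieces

If $A_1=0$, then all $p_j$ vanish and Proposition 3 holds by (2). So assume $A_1\ge1$.

The second algorithm has a parameter $\tau$, the length we are willing to spend per unit of profit. We try $\tau=0$ and all integer powers of $1+\varepsilon$ between $1/\big(3(1+\varepsilon)(\alpha+1)\pi(V)\big)$ and $D$. For each value we perform two steps.

**Step 1: packing tours.** Initially all nodes are unused. For all nodes $u,v$ and all $p\in\Gamma$ with $p\le A_1$ and $d(u,v)\le\tau p$, call

* Deliver$(\{\text{unused customers}\},u,v,p,\tau p)$,
* Fill$(\{\text{unused suppliers }w:\theta(w)\le p\},v,u,\tau p)$.

If both succeed, the two walks form a *tour* with a batch $(B,S)$. Among all tours found, select one with largest $\pi(B)$ and mark $B\cup S$ as used. Repeat until no tour is found, which happens after at most $n$ selections.

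We denote the data of a selected tour $g$ by $B_g,S_g,u_g,v_g,p_g$. It has length at most $2\tau p_g$, and $p_g\le\pi(B_g)$. It can be run from $u_g$ or, by reversing both walks, from $v_g$. Either way it first serves $B_g$ and then collects $S_g$.

**Step 2: connecting tours.** We build two OP instances. In the first we put $w_g:=u_g$ for all selected $g$, and in the second $w_g:=v_g$. Attach to each $w_g$ a new pendant node of profit $\pi(B_g)$ by an edge of length $\tau p_g$. Give all other nodes zero profit, and take the metric closure. Run the oracle with depots $s,t$ and length bound $D$, after scaling all lengths to integers.

Replace each visit to a pendant node by the corresponding tour, run from $w_g$. This does not increase the length. After shortcutting, we have an admissible plan of the same profit.

Let $A$ be the largest profit among these plans, over all $\tau$, and the plan of Lemma 5. The plan of profit $A$ is our output.

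**Lemma 6.** *We have*

$$\sum_{j\text{ local}}\pi(Z_j)\le\Big(\alpha+2\alpha b+\tfrac92(1+\varepsilon)(\alpha+1)b\Big)A+b\sum_{j\text{ local}}\Theta(T_j).$$

**Proof.** Put $K:=(\alpha+1)A$. Since $1\le A\le\pi(V)$ and $\Delta\le D$ is an integer, one of the values tried satisfies

$$\frac{\Delta}{3(1+\varepsilon)K}\le\tau\le\frac{\Delta}{3K}.\tag{6}$$

Consider this run. Let $\mathcal G$ be the set of selected tours $g$ for which $B_g\cup S_g$ contains a node $x_g$ of $R$. We first show

$$\sum_{g\in\mathcal G}\pi(B_g)\le\alpha A.\tag{7}$$

Take any $\mathcal H\subseteq\mathcal G$ with $\sum_{g\in\mathcal H}p_g\le K$. The node $x_g$ lies on a walk of length at most $\tau p_g$ between $u_g$ and $v_g$. Thus $d(x_g,u_g)+d(x_g,v_g)\le\tau p_g$. A round trip from $x_g$ to the pendant node of $g$ has length $2d(x_g,w_g)+2\tau p_g$. Averaged over the two instances of Step 2, this is at most $3\tau p_g$.

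So in one of the instances, the round trips for all $g\in\mathcal H$ have total length at most $3\tau K\le\Delta$. By (2), we can add them to $P'$ without exceeding $D$. The guarantee of the oracle now gives

$$\sum_{g\in\mathcal H}p_g\le\sum_{g\in\mathcal H}\pi(B_g)\le\alpha A.$$

Suppose that $\sum_{g\in\mathcal G}p_g>K$. Every $p_g$ is at most $A$, so by adding tours one at a time we find a set $\mathcal H$ with $\alpha A<\sum_{g\in\mathcal H}p_g\le K$. This is a contradiction. Hence we may take $\mathcal H=\mathcal G$, which proves (7).

Next we bound the profit that Step 1 leaves behind. For a local piece $Q_j$, let $Z_j'\subseteq Z_j$ be the set of customers that are never used, and put $p_j':=\pi(Z_j')/b$. Define $y(v):=\pi(B_g)$ if $v\in S_g$ for a selected tour $g$, and $y(v):=0$ for all other suppliers. Let $Y_j:=\frac1C\sum_{v\in T_j}q(v)y(v)$. By (7) and $q(S_g)<2C$,

$$\sum_{j\text{ local}}\pi(Z_j\setminus Z_j')\le\alpha A,\qquad\sum_{j\text{ local}}Y_j\le2\alpha A.\tag{8}$$

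We claim that every local piece satisfies

$$\tau p_j'<d(Q_j)\qquad\text{or}\qquad p_j'\le\Theta(T_j)+Y_j.\tag{9}$$

Assume that both fail. Then $p_j'\in\Gamma$, and $p_j'\le p_j\le A_1$ by Lemma 5. By (5) with $f=\theta+y$, the set $T':=\{v\in T_j:\theta(v)+y(v)<p_j'\}$ has stock at least $\alpha C$.

Consider the first iteration of Step 1 that either finds no tour or selects one of profit below $p_j'$. All suppliers used before it have $y(v)\ge p_j'$. So $T'$ is still unused, and so is $Z_j'$. Both sets lie on $Q_j$, which has length at most $\tau p_j'$. By (3) and Lemma 2, both calls succeed for the ends of $Q_j$ and $p=p_j'$. This iteration therefore finds a tour of profit at least $p_j'$, a contradiction. This proves (9).

If $\Delta=0$, the first case of (9) cannot occur, by (4). If $\Delta>0$, then by (4) and (6) the values $p_j'$ of the pieces in the first case sum to at most $3\Delta/(2\tau)\le\frac92(1+\varepsilon)K$. With (8) we get

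$$\sum_{j\text{ local}}p_j'\le\tfrac92(1+\varepsilon)(\alpha+1)A+2\alpha A+\sum_{j\text{ local}}\Theta(T_j).$$

The lemma follows from $\pi(Z_j)=\pi(Z_j\setminus Z_j')+bp_j'$ and the first bound in (8). □

**Proof of Proposition 3.** The sets $T_j$ are disjoint, so $\sum_j\Theta(T_j)\le\Theta(P)$. By (2) and Lemmas 5 and 6,

$$\frac{\pi(P)}2\le\sum_j\pi(Z_j)\le\Big(2b+\alpha+2\alpha b+\tfrac92(1+\varepsilon)(\alpha+1)b\Big)A+b\,\Theta(P).$$

The coefficient of $A$ equals $\rho/2$. □

## 3. Constant approximation algorithm for a fleet

In the *Signed Capacitated Team Orienteering Problem* there are vehicles $i=1,\dots,M$ of common capacity $C$. Vehicle $i$ has depots $s_i,t_i$ and a length bound $D_i\ge d(s_i,t_i)$. We look for a feasible path for each vehicle, such that no customer or supplier is on two paths and the total profit is maximum. The normalizations of Section 2 apply unchanged, where a customer is deleted if no vehicle can reach it.

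Routing the vehicles one after another raises a new difficulty. An early vehicle may spend, on cheap customers, stock that later vehicles need for valuable ones. We therefore let a later batch take suppliers away from an earlier one, provided that it is much more profitable.

**Theorem 7.** *The Signed Capacitated Team Orienteering Problem has an $O(\alpha^2)$-approximation algorithm. In particular, it has a $(2625+\varepsilon)$-approximation algorithm.*

**Proof.** Start with $\theta=0$. For $i=1,\dots,M$, apply Proposition 3 to vehicle $i$ with the current profits and prices. Then, for each batch $(B,S)$ of its plan:

* make the batch the *owner* of every $v\in S$, replacing any earlier owner;
* set $\theta(v):=12\,\pi(B)$ for every $v\in S$;
* set the profits of the customers in $B$ to zero for all later vehicles.

Here $\pi(B)$ is the original profit of $B$. It equals the profit at the time of selection, since batches contain only customers of positive current profit. For the same reason, no customer is in two batches. By admissibility, prices never decrease. Let $W$ be the total profit of all batches.

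*Making the paths disjoint.* At the end, call a batch $(B,S)$ *lost* if the suppliers in $S$ that it no longer owns have total stock above $C/2$. For each vehicle, number the remaining batches in the order of its plan. The vehicle visits the suppliers that these batches still own. It serves the customers of either the odd or the even batches, whichever gives more profit.

The resulting paths share no customer or supplier, and they are shortcuts of the plans. Between two consecutive served sets, the vehicle visits the suppliers still owned by two batches. Neither batch is lost or last in the plan, so each provides at least $C/2$. The vehicle is thus full before each served set, and the paths are feasible.

*The profit of the output.* When a supplier $v$ passes from a batch $g$ to a batch $g'$, admissibility gives $12\,\pi(B_g)=\theta(v)\le\pi(B_{g'})$. Summing over all such transfers, weighted by $q(v)$, yields

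$$\frac C2\sum_{g\text{ lost}}\pi(B_g)\le\frac1{12}\sum_{g'}q(S_{g'})\,\pi(B_{g'})\le\frac C6W.$$

The lost batches have profit at most $W/3$, and we serve at least half of the rest. So the output has profit at least $W/3$.

*The optimum.* Let $P_1,\dots,P_M$ be an optimal solution, of profit OPT. Let $\pi_i$ denote the profits at the time vehicle $i$ is processed, and $A_i$ the profit of its plan. Let $\Theta$ refer to the final prices, so that

$$\Theta(V)\le\frac1C\sum_gq(S_g)\cdot12\,\pi(B_g)\le24W.$$

The paths $P_i$ share no customer or supplier, and the customers whose profit was set to zero are worth $W$ in total. Since prices never decrease, Proposition 3 gives

$$\mathrm{OPT}\le W+\sum_i\pi_i(P_i)\le W+\sum_i\big(\rho A_i+2b\,\Theta(P_i)\big)\le(1+\rho+48b)\,W.$$

The approximation factor is $3(1+\rho+48b)/(1-\varepsilon)$, including the loss from scaling. It tends to $3(1+394+480)=2625$ as $\alpha\to2$ and $\varepsilon\to0$. □

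## 4. Other loading rules

Under *exact loading*, as in [13], the vehicle must take the whole stock of every supplier it visits. Its load must stay in $[0,C]$, and the initial load can be chosen freely. This amounts to replacing (1) by $|r(Q)|\le C$ for every subpath $Q$. In this section, suppliers may again have profits.

With unit demands, exact loading describes bike repositioning. A station is a group of nodes at one location, one for each bike that could be removed or added, and each with its own profit.

**Corollary 8.** *If $|r(v)|\le1$ for all $v$, then Theorems 1 and 7 hold under exact loading with twice the stated factors.*

**Proof.** The constraint is invariant under replacing $r$ by $-r$. We try both signs, so we may assume that the customers carry at least half of the optimal profit. Set the profits of the suppliers to zero and apply Theorem 1 or 7. The optimal solution satisfies (1), so the guarantee applies to its customer profit.

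In the output, skip every supplier that is reached with a full vehicle. This changes no load and loses no customer. Every remaining supplier is emptied. □

For general demands, both the full start and the freedom to leave stock behind are needed.

**Theorem 9.** *The following hold already for one vehicle.*

*(a) If the vehicle starts empty, it is NP-hard to decide whether a positive profit can be collected.*

*(b) Under exact loading, with demands given in binary, it is NP-hard to approximate the optimum within $n^{1-\varepsilon}$ for every fixed $0<\varepsilon<1$, even if all distances are zero.*

**Proof.** (a) We reduce from Hamiltonian Path [10]. Given a graph $H$ on $k$ nodes, make each of its nodes a supplier of stock 1 and profit 0. Add the depots and one customer of demand $C:=k$ and profit 1. Nonadjacent nodes of $H$ are at distance 2, and all other pairs are at distance 1. Let $D:=k+2$.

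The customer can be served only after all $k$ suppliers. Such a path has $k+2$ edges, which must all have length 1. It exists if and only if $H$ has a Hamiltonian path.

(b) We reduce from Exact Cover by 3-Sets [10], with ground set $\{1,\dots,3h\}$ and $k$ triples. For a triple $F$, put

$$a_F:=(h+1)^{3h}+\sum_{e\in F}(h+1)^{e-1},\qquad\text{and let}\qquad C:=h(h+1)^{3h}+\sum_{e=1}^{3h}(h+1)^{e-1}.$$

A multiset of the numbers $a_F$ with sum $C$ has at most $h$ members, since $C<(h+1)^{3h+1}$. Hence no carries occur when its members are added in base $h+1$. So such a multiset exists if and only if there is an exact cover.

Let $N:=(k+3)^{\lceil1/\varepsilon\rceil}$. For each triple $F$, create $N$ suppliers of stock $a_F$ and profit 0. Add $N+1$ customers of demand $C$ and profit 1.

If an exact cover exists, the vehicle can start full and serve all customers, refilling exactly between them. Conversely, suppose that a path serves two customers, and let $\sigma$ be the stock between two consecutive ones. Then $\sigma\le C$ and $2C-\sigma\le C$. Thus $\sigma=C$, and an exact cover exists.

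The optimum is therefore either 1 or $N+1$. Since $n\le(N+1)(k+3)$ and $k+3\le N^{\varepsilon}$, we have $n^{1-\varepsilon}<N+1$. □

Exact loading consists of two constraints of the form (1), one for $r$ and one for $-r$. So Theorem 9(b) also shows that Theorem 1 cannot be extended to two arbitrary signed demand functions, unless P = NP.
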